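# Lower Bounds for Variance-Reduced Extragradient: Error Bounds and the Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nan, Gao and Kroer proved that SVRG-extragradient (SVRG-EG) solves a monotone variational inequality with $N$ components and an error bound in $O(N\kappa^2\log\frac1\epsilon)$ component evaluations. Here $\kappa$ is the product of the Lipschitz and error-bound constants. Their proof needs only the Minty condition, which is weaker than monotonicity. We determine how far the bound can be improved under this condition, for $\kappa$ and $1/\epsilon$ above universal constants. For SVRG-EG it cannot be improved: for every constant parameter choice in the analyzed range, some instance of dimension at most three has this cost. For arbitrary randomized algorithms in unrestricted dimension, the optimal cost is $\Theta(\sqrt N\kappa^2\log\frac1\epsilon)$ when $N\le\kappa^4$. The lower bound already holds for smooth, not necessarily convex-concave, zero-sum games on a product of two balls. More generally, we find the optimal cost up to a constant factor for every $N$ and every modulus of weak monotonicity.

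## 1 INTRODUCTION

Let $\mathcal Z$ be a compact convex subset of a Euclidean space, and let $F=\frac1N\sum_{i=1}^NF_i$. The finite-sum variational inequality (VI) asks for $z^*\in\mathcal Z$ with
$$\langle F(z^*),z-z^*\rangle\ge0\qquad\forall z\in\mathcal Z.\tag{VI}$$
Its solution set is denoted by $\mathcal Z^*$. A zero-sum game, or saddle-point problem (SPP),
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \frac1N\sum_{i=1}^Nf_i(x,y)\tag{SP}$$
gives a VI with $\mathcal Z=\mathcal X\times\mathcal Y$ and $F_i=(\nabla_xf_i,-\nabla_yf_i)$.

Nan, Gao and Kroer [13] analyzed the SVRG-EG method of Alacaoglu and Malitsky [1] under a projection-type error bound with constant $\bar C$. Let $L$ be the mean-square Lipschitz constant and $\kappa=L\bar C$. They showed that the last iterate converges linearly, at total cost $O((N+N\kappa^2)\log\frac1\epsilon)$. As they point out, this is also the cost of deterministic extragradient (EG), so the bound shows no benefit from variance reduction.

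Their theorem is stated for monotone operators. Its proof uses monotonicity only to obtain the *Minty condition*, namely $\langle F(z),z-z^*\rangle\ge0$ for $z\in\mathcal Z$ and $z^*\in\mathcal Z^*$. We ask how far the bound can be improved in this generality, and how much monotonicity a further improvement requires. Throughout this introduction, $\kappa$ and $1/\epsilon$ exceed universal constants.

First, we show that under the Minty condition the analysis of [13] is tight for SVRG-EG. For every constant parameter choice in their range, an instance of dimension at most three forces cost $\Omega(N\kappa^2\log\frac1\epsilon)$ (Theorem 1).

Our main result is a lower bound for all randomized algorithms. Suppose that $F$ satisfies the Minty condition and the error bound, and that $F+\ell I$ is monotone, where $0\le\ell\le L$. The case $\ell=0$ is the class in the statement of [13], and $\ell=L$ is the class covered by its proof. Define
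$$K=\kappa(1+\ell\bar C),\qquad \mathcal T=N+\frac{N\log(1/\epsilon)}{\log(1+\sqrt N/K)}.\tag{1}$$
In sufficiently high dimension, every algorithm needs $\Omega(\mathcal T)$ component evaluations, even on zero-sum games with a unique solution (Theorem 2).

Finally, we attain $O(\mathcal T)$ by giving SVRG-EG a second anchor point, with restarts if $K<\sqrt N$ (Theorem 3). For $N\le\kappa^2$, the results are as follows.

| Method | Assumptions besides the Lipschitz and error bounds | Worst-case cost |
|---|---|---|
| SVRG-EG, suggested parameters | Minty | $\Theta(N\kappa^2\log\frac1\epsilon)$ |
| Best possible | Minty | $\Theta(\sqrt N\kappa^2\log\frac1\epsilon)$ |
| Best possible | Minty, $F+\ell I$ monotone | $\Theta(\sqrt N\kappa(1+\ell\bar C)\log\frac1\epsilon)$ |

In this regime, the complexity of monotone problems persists exactly while $\ell=O(1/\bar C)$. For an ill-conditioned problem this is a very small departure from monotonicity.

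The lower bounds that are quadratic in $\kappa$ use nonmonotone operators, so they do not apply to matrix games. The low-dimensional example is a VI, and we do not claim that it comes from an SPP.

## 2 RELATED WORK

Linear convergence of EG under error bounds goes back to Tseng [17]. The Minty condition is a classical hypothesis for projection methods [15], and Hsieh et al. [9] combine it with an error bound to analyze stochastic EG.

For sharp convex-concave problems, Lu and Yang [12] restart averaged SVRG-EG and obtain cost $N+\sqrt N\kappa$ up to logarithms, with $\kappa$ defined through sharpness. They also prove a nearly matching lower bound for a restricted class of methods. Han, Xie and Zhang [6] give lower bounds for finite-sum SPPs under a span restriction, and Zhou [20] studies the optimal complexity of finite-sum monotone inclusions. The endpoint $\ell=0$ of our result is therefore close to known results. A logarithm in the denominator, as in (1), appears for finite-sum minimization in Hannah et al. [7].

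Without monotonicity, existing guarantees mostly concern points with residual at most $\varepsilon$. Liu et al. [11] obtain cost $\tilde O((N\ell^2+L^2)/\varepsilon^2)$ for weakly monotone problems with a Minty solution. Tran-Dinh [16] obtains $O(N+N^{2/3}/\varepsilon^2)$ under a weak Minty condition; see also [2]. We know of no lower bound that captures the joint effect of $N$, $\ell$ and an error bound.

Our proofs borrow several ideas.

- Hiding a chain in random directions, with functions that ignore small coordinates, is due to Woodworth and Srebro [18] and Carmon et al. [5].
- Lemma 3 is a smooth, finite version of the Lipschitz maps without approximate fixed points of Lin and Sternfeld [10]. It is also close to the path constructions of [8, 14].
- Lemma 4 adapts a device from the hardness proofs for min-max optimization of Bernasconi and Castiglioni [3] and Bernasconi et al. [4]. They nest two fixed-point problems and use a grid of quadratic coefficients to cancel an unwanted gradient term. We need, and prove, a version whose constants do not depend on the size of the instance.
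- A slowly moving proximal center, as in our algorithm, is used by Zhang and Luo [19].

## 3 PRELIMINARIES

Norms are Euclidean, or the induced operator norms, unless marked otherwise. We write $\Pi_{\mathcal Z}$ for the projection onto $\mathcal Z$ and $N_{\mathcal Z}$ for its normal cone. We set $\operatorname{dist}(z)=\min_{z^*\in\mathcal Z^*}\|z-z^*\|$ and
$$\mathcal G_\tau(z)=\tau^{-1}\big(z-\Pi_{\mathcal Z}(z-\tau F(z))\big).$$
The letters $c$ and $C$ denote positive universal constants that may change from line to line. In the following assumptions, $z$ and $z'$ range over $\mathcal Z$.

**Assumption 1 (Lipschitz in mean).** $\frac1N\sum_i\|F_i(z)-F_i(z')\|^2\le L^2\|z-z'\|^2$.

**Assumption 2 (Minty condition).** $\langle F(z),z-z^*\rangle\ge0$ for every $z^*\in\mathcal Z^*$.

**Assumption 3 (Weak monotonicity).** $\langle F(z)-F(z'),z-z'\rangle\ge-\ell\|z-z'\|^2$, where $0\le\ell\le L$.

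**Assumption 4 (Error bound).** $\operatorname{dist}(z)\le\bar C\|\mathcal G_{1/L}(z)\|$.

Assumption 1 makes $F$ $L$-Lipschitz. Hence $\mathcal Z^*$ is nonempty, and Assumption 3 is automatic for $\ell=L$. Since $\|\mathcal G_\tau(z)\|$ is nonincreasing in $\tau$, Assumption 4 gives the global error bound of [13, Lemma 1] for every stepsize $\tau\le1/L$.

An algorithm knows $\mathcal Z$, a starting point $z_0$ and all parameters. Each oracle call returns $F_i(z)$ for an index $i$ and a point $z\in\mathcal Z$ of its choice. Randomization and all other computation are free. The *cost* is the expected number of calls. An output $\hat z\in\mathcal Z$ has *$\epsilon$-accuracy* if $\mathbb E\operatorname{dist}^2(\hat z)\le\epsilon\operatorname{dist}^2(z_0)$.

The following lemma lets us verify the error bound without handling projections.

**Lemma 1.** *Let $F$ be $L$-Lipschitz with $F(z^*)=0$. Suppose that $\langle F(z),z-z^*\rangle\ge0$ and $\|F(z)\|\ge\mu\|z-z^*\|$ on $\mathcal Z$, where $\mu>0$. If $\mathcal Z$ lies between the balls of radii $1$ and $4$ around $z^*$, then $\mathcal Z^*=\{z^*\}$, and Assumptions 2 and 4 hold with $\bar C=11/\mu$.*

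## 4 ALGORITHM

We state SVRG-EG and our variant together.

> **Algorithm 1 (SVRG-EG with a second anchor).**
> Input: weights $\alpha,\beta,s\ge0$ with sum $1$, stepsize $\tau$, probability $p$, and $z_0=w_0=y_0$.
> For $k=0,1,\dots$:
> 1. $\bar z_k=\alpha z_k+\beta w_k+sy_k$.
> 2. $z_{k+1/2}=\Pi_{\mathcal Z}(\bar z_k-\tau F(w_k))$.
> 3. Draw $i_k$ uniformly and set $\hat F_k=F(w_k)+F_{i_k}(z_{k+1/2})-F_{i_k}(w_k)$.
> 4. $z_{k+1}=\Pi_{\mathcal Z}(\bar z_k-\tau\hat F_k)$.
> 5. $w_{k+1}=z_{k+1}$ with probability $p$, and $w_{k+1}=w_k$ otherwise.
> 6. $y_{k+1}=y_k+\frac s{32}(z_k-y_k)$.

For $s=0$ this is loopless SVRG-EG. Its analysis in [13] requires $\tau<\sqrt{1-\alpha}/L$, and the suggested parameters are $p=1-\alpha=2/N$ and $\tau=0.99\sqrt p/L$. Moving the snapshot $w_k$ costs $N$ calls, whereas moving $y_k$ costs none.

Let $\mathbb E_k$ denote expectation given the history up to $(z_k,w_k,y_k)$. The basic inequality of [1] takes the following form.

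**Lemma 2.** *Let Assumption 1 hold on a closed convex set $\mathcal Z$. For any $u\in\mathcal Z$ determined by that history,*
$$\mathbb E_k\|z_{k+1}-u\|^2\le\alpha\|z_k-u\|^2+\beta\|w_k-u\|^2+s\|y_k-u\|^2-D_k-2\tau\langle F(z_{k+1/2}),z_{k+1/2}-u\rangle,$$
*where*
$$D_k=\alpha\|z_k-z_{k+1/2}\|^2+(\beta-\tau^2L^2)\|w_k-z_{k+1/2}\|^2+s\|y_k-z_{k+1/2}\|^2.$$

Lemmas 1 and 2 are proved in Appendix A.

## 5 LOWER BOUND FOR SVRG-EG

Let $R_k$ be the number of full evaluations of $F$ made in the first $k$ iterations.

**Theorem 1.** *There are universal constants $\kappa_0$ and $C$ with the following property. Let $N\ge1$, $\kappa\ge\kappa_0$, $\alpha\in[0,1)$ and $0<\tau\le\sqrt{1-\alpha}/L$. There are an instance of dimension at most three satisfying Assumptions 1, 2 and 4, and a point $z_0\notin\mathcal Z^*$, such that every run of SVRG-EG, with any $p$, satisfies*
$$\operatorname{dist}^2(z_k)\ge(1-C/\kappa^2)^{R_k}\operatorname{dist}^2(z_0)\qquad\text{for all }k.$$

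**Proof sketch of Theorem 1.** The main example traps the iterates near the surface of a cone of aperture $\Theta(1/\kappa)$ with apex $z^*$. There $F(z)$ is orthogonal to $z-z^*$, so the iterates circle the axis. Averaging two points of such a circle reduces the distance to the apex by a fraction $O(1/\kappa^2)$, and this is all that one snapshot can achieve. The full proof is in Appendix B.

Jensen's inequality gives $\mathbb ER_k=\Omega(\kappa^2\log\frac1\epsilon)$ whenever $z_k$ has $\epsilon$-accuracy. Together with the proof of [13, Theorem 1 and Corollary 1], this gives the following.

**Corollary 1.** *Let $N\ge3$, $\kappa\ge\kappa_0$ and $\epsilon\le\frac12$. Under Assumptions 1, 2 and 4, the worst-case last-iterate cost of SVRG-EG with the suggested parameters is $\Theta(N\kappa^2\log\frac1\epsilon)$. No constant parameters with $\tau\le\sqrt{1-\alpha}/L$ improve its order.*

## 6 LOWER BOUND FOR ALL ALGORITHMS

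The usual finite-sum construction assigns an independent hard problem to each component, which divides the condition number by $\sqrt N$. Even if each problem takes $(\kappa/\sqrt N)^2$ calls, the total is only $\kappa^2$.

We instead start from a strongly monotone problem with condition number about $K$. We then improve its error-bound constant by adding a *decoy*, which keeps $F$ large without revealing the solution. The decoy is built in two steps, both proved in Appendix C. The first is a map whose approximate fixed points all lie at the end of a long chain.

**Lemma 3.** *For every $m\ge2$ there is a smooth map $h$ from $\mathbb R^{\{0,\dots,m\}}$ into its probability simplex such that:*

*(a) $\|Dh\|\le C$ and $\|D^2h\|\le C$ everywhere.*

*(b) If $y_{m-1},y_m\le\frac14$, then $\|h(y)-y\|_\infty\ge\frac1{100}$.*

*(c) For each $k\ge0$, on the set where $|y_j|\le10^{-6}$ for all $j>k$, the map $h$ depends only on $y_0,\dots,y_k$, and $h_j=0$ for $j>k+4$.*

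The second step turns this map into a game. Call a space *split* if each coordinate is assigned to the minimizing or the maximizing player. Let $\Sigma$ be the diagonal matrix with entries $+1$ and $-1$ respectively, and let $Q(y)=\frac12\langle y,\Sigma y\rangle$. The operator of a payoff $f$ is $\Sigma\nabla f$, so the operator of $Q$ is the identity.

When coordinates carry integer *levels*, $y_{\le k}$ denotes $y$ with all coordinates of higher level set to zero. We define $y_{>k}$ and $y_{\ge k}$ likewise.

**Lemma 4 (Decoy).** *There are universal constants $c_0,C_0>0$ with the following property. For every $m\ge2$ there are a finite-dimensional split space with levels in $\{0,\dots,m\}$, a smooth function $b$ on it, and a number $\varepsilon_m>0$ such that:*

*(a) $|b|$, $\|\nabla b\|$ and $\|\nabla^2b\|$ are at most $C_0$ everywhere.*

*(b) If $\|y_{\ge m-1}\|\le c_0$, then $\|\nabla(Q+b)(y)\|\ge c_0$.*

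*(c) If $k\ge0$ and $\|y_{>k}\|<\varepsilon_m$, then $b(y)=b(y_{\le k+4})$.*

The constants $c_0$ and $C_0$ do not depend on $m$. The chain can therefore outlast any budget without changing the parameters of the problem.

**Theorem 2.** *Let $N\ge1$, $0\le\ell\le L$, $\kappa=L\bar C\ge100$ and $0<\epsilon\le2^{-8}$. There is a family of SPPs on a common product of two Euclidean balls, of dimension depending on these parameters, such that:*

*(i) Every member has a unique solution and satisfies Assumptions 1–4.*

*(ii) Every randomized algorithm that reaches $\epsilon$-accuracy from $z_0=0$ on all members has cost at least $c\,\mathcal T$ on some member, with $\mathcal T$ as in (1).*

**Proof sketch of Theorem 2.** Consider $\ell=L=1$ and $\theta\asymp1/\kappa$. Take a hard strongly convex-concave game in a variable $\xi$, with modulus of order $\theta^2$. Add the decoy in new variables, scaled to size $r\asymp\theta\|\xi-\xi^*\|$.

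The decoy has a gradient of order $r$, which is what the error bound requires. It lowers $\langle F(z),z-z^*\rangle$ by only $O(r^2)$, which the modulus $\theta^2$ absorbs.

The decoy does have critical points at the end of its chain. There the error bound is supplied by a bilinear term of strength $\theta$. This term would reveal $\xi^*$, so we switch it off in the region where an uninformed algorithm makes its calls. The full proof is in Appendix D.

**Remark.** For $N=1$ and $\ell=L$, the theorem shows that the classical $O(\kappa^2\log\frac1\epsilon)$ rate of EG cannot be accelerated on zero-sum games satisfying the Minty condition and an error bound.

## 7 A MATCHING UPPER BOUND

**Theorem 3.** *Let Assumptions 1–4 hold with $\kappa\ge1$. Run Algorithm 1 with*
$$p=\beta=\frac1{4N},\qquad\tau=\frac1{16\sqrt NL},\qquad s=4\tau\max\{\ell,1/\bar C\}.$$
*Then, for all $k\ge0$ and $T\ge1$,*
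$$\mathbb E\operatorname{dist}^2(z_k)\le C\Big(1-\frac c{N+\sqrt NK}\Big)^k\operatorname{dist}^2(z_0),\tag{2}$$
$$\frac1T\sum_{k<T}\mathbb E\operatorname{dist}^2(y_k)\le\frac{C\sqrt NK}T\operatorname{dist}^2(z_0).\tag{3}$$

**Proof sketch of Theorem 3.** As in [13], we minimize a joint Lyapunov function over $\mathcal Z^*$. The new anchor makes the iterates track the resolvent of $F$ at $y_k$. Adding the tracking error to the Lyapunov function lets us apply the error bound with the resolvent step $\tau/s$ in place of the much smaller step $\tau$. The full proof is in Appendix E.

**Remark.** The choice $\ell=L$ is always valid, and then the parameters do not depend on $\bar C$. The last iterate has cost $O((N+\sqrt N\kappa^2)\log\frac1\epsilon)$.

**Corollary 2.** *For the parameters allowed in Theorem 2, the optimal worst-case cost under Assumptions 1–4, over all dimensions, is $\Theta(\mathcal T)$. This holds both for VIs and for SPPs.*

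---

# Supplementary Materials

Auxiliary notation is local to each proof. Throughout, $\chi:\mathbb R\to[0,1]$ is a fixed smooth function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and $\bar\chi=1-\chi$.

## A PROOFS OF THE PRELIMINARY LEMMAS

### Proof of Lemma 1

Fix $z\in\mathcal Z$. Put $g=\mathcal G_{1/L}(z)$ and $z^+=z-g/L$. Then $n=g-F(z)$ lies in $N_{\mathcal Z}(z^+)$, and $w=F(z^+)+n$ satisfies $\|w\|\le2\|g\|$.

Since $\mathcal Z$ contains the unit ball around $z^*$, we have $\|n\|\le\langle n,z^+-z^*\rangle$. Using $\langle F(z^+),z^+-z^*\rangle\ge0$, we get
$$\|n\|\le\langle w,z^+-z^*\rangle\le4\|w\|.$$
Hence $\mu\|z^+-z^*\|\le\|F(z^+)\|\le5\|w\|\le10\|g\|$. As $\mu\le L$, this gives $\|z-z^*\|\le11\|g\|/\mu$. Every solution has $g=0$ and therefore equals $z^*$. ∎

### Proof of Lemma 2

Write $x=z_{k+1/2}$. Add the two projection inequalities
$$\langle z_{k+1}-\bar z_k+\tau\hat F_k,u-z_{k+1}\rangle\ge0,\qquad\langle x-\bar z_k+\tau F(w_k),z_{k+1}-x\rangle\ge0.$$
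Expanding the inner products gives
$$\|z_{k+1}-u\|^2\le\|\bar z_k-u\|^2-\|\bar z_k-x\|^2-\|z_{k+1}-x\|^2+2\tau\langle\hat F_k-F(w_k),x-z_{k+1}\rangle-2\tau\langle\hat F_k,x-u\rangle.$$
The third and fourth terms sum to at most $\tau^2\|\hat F_k-F(w_k)\|^2$, whose expectation is at most $\tau^2L^2\|x-w_k\|^2$. Also $\mathbb E_k\hat F_k=F(x)$. Finally, $a\mapsto\|a-u\|^2-\|a-x\|^2$ is affine, so it distributes over the convex combination $\bar z_k$. ∎

## B LOWER BOUND FOR SVRG-EG

### Proof of Theorem 1

**The instances.** For $\theta\in(0,1]$ we define two positively homogeneous fields. The first is $F^A(z)=\mathrm i\theta z$ on $\mathbb C=\mathbb R^2$.

The second acts on $z=(a,v)\in\mathbb R\times\mathbb C$. Let $g(t)=t-2$ on $[0,3]$ and $g(t)=(4-t)_+$ for $t\ge3$. With $t=|v|/(\theta|a|)$, set
$$F^B(a,v)=\Big(\big[\theta(1-t)_+-\theta^2t^2g(t)\big]a,\ \ (\mathrm i+g(t))v\Big),\qquad F^B(0,v)=(0,\mathrm iv).$$

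For $t\ge4$ this field equals $(0,\mathrm iv)$. For $t\le4$ we have $\|\nabla t\|\le C/(\theta|a|)$ and $|v|\le4\theta|a|$. Hence both fields are $L_0$-Lipschitz for a universal $L_0\ge1$. Moreover,
$$\langle F^B(z),z\rangle=\theta(1-t)_+a^2\ge0.$$
We also have $\|F^B(z)\|\ge\theta\|z\|/3$. This follows from the second component if $t\ge\frac12$, and from the first otherwise.

Let $\mathcal Z$ be the unit ball, let $\theta=33L_0/\kappa$, and let every $F_i$ equal $L/L_0$ times the field chosen below. By Lemma 1, Assumptions 1, 2 and 4 hold and $\mathcal Z^*=\{0\}$. We absorb $L/L_0$ into the stepsize and call the unscaled field $F$. Then $\tau^2\le\tau^2L_0^2\le\beta$, where $\beta=1-\alpha$.

**Reduction to one epoch.** Take $\|z_0\|=\frac12$ and consider the recursion without projections. Since all components are equal, Lemma 2 with $u=0$ holds without expectation. It gives $\|z_k\|\le\|w_k\|\le\frac12$, and so $\|z_{k+1/2}\|\le2\|w_k\|\le1$. Thus the projections onto $\mathcal Z$ are inactive.

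Consider an epoch, meaning a maximal run of iterations with one snapshot $w$. It starts at $z=w$, and by homogeneity we may assume $\|w\|=1$. It suffices to prove that every iterate produced in the epoch satisfies $\|z\|^2\ge1-C\theta^2$.

Write one iteration as $x=\bar z-\tau F(w)$ and $z_+=\bar z-\tau F(x)$. If $\langle F(x),x\rangle=0$, then
$$\|z_+\|^2=\|\bar z\|^2-\tau^2\|F(w)\|^2+\tau^2\|F(x)-F(w)\|^2.$$
Since $\|\bar z\|^2=\alpha\|z\|^2+\beta-\alpha\beta\|z-w\|^2$, it follows that
$$1-\|z_+\|^2\le\alpha(1-\|z\|^2)+\beta\big(\|z-w\|^2+\|F(w)\|^2\big).\tag{4}$$
Let $B$ be a large universal constant, fixed in Case 2.

**Case 1: $\tau\le B\beta$.** Use $F^A$. Then $\|z_+-w\|\le\alpha\|z-w\|+2\tau\theta$, so $\|z-w\|\le2B\theta$ throughout the epoch. By (4), $1-\|z\|^2\le(4B^2+1)\theta^2$.

**Case 2: $\tau>B\beta$.** Now $\tau^2\le\beta<\tau/B$, so $\tau<1/B$. Use $F^B$, and start in the set
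$$\mathcal A=\{a>0,\ |t-2|\le\tfrac12\}.$$
Take $\kappa_0$ large enough that $\theta\le1/52$. Assuming $w\in\mathcal A$, we prove by induction that $z\in\mathcal A$ and $1-\|z\|^2\le45\theta^2$ throughout the epoch. The next snapshot then also lies in $\mathcal A$.

Under the induction hypothesis, both $z$ and $w$ have $|v|\le\frac52\theta$ and $1-52\theta^2\le a\le1$. Hence $\|z-w\|\le6\theta$ and $\|F(w)\|\le3\theta$.

In the coordinates $(a,\tilde v)=(a,v/\theta)$, both points lie in the compact set $\{\frac12\le a\le1,\ |t-2|\le\frac12\}$, which does not depend on $\theta$. On a fixed neighborhood of this set we have $1<t=|\tilde v|/a<3$, and the field is
$$\big(-\theta^2t^2(t-2)a,\ (\mathrm i+t-2)\tilde v\big).$$
It is smooth there, with bounds uniform in $\theta$.

In these coordinates $x=z+O(\tau)$. For large $B$, the point $x$ therefore lies in that neighborhood, so $\langle F(x),x\rangle=0$. Now (4) gives $1-\|z_+\|^2\le45\theta^2$.

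Furthermore, $z_+=z-\tau F(z)+O(\beta)$ in these coordinates, because $\tau^2\le\beta$. In particular $z_+$ has $a>0$. Taylor expansion of $t$ yields
$$t(z_+)-2=(t-2)\big(1-\tau t(1+\theta^2t^2)\big)+O(\beta).$$
For large $B$, the right side has absolute value at most $\frac12(1-\tau)+C\tau/B\le\frac12$. This completes the induction. ∎

## C CONSTRUCTION OF THE DECOY

### Proof of Lemma 3

**A Lipschitz map.** Let $\gamma$ be the piecewise linear path with $\gamma(j)=e_j$ for $j=0,\dots,m$, extended as a constant on each side of $[0,m]$. Let $d(y)$ be the $\ell_\infty$ distance from $y$ to the path. Let $U_k$ be the set of points within $\ell_\infty$ distance $\frac18$ of the segment $[e_k,e_{k+1}]$. Every $y\in U_k$ satisfies
$$\max\{y_k,y_{k+1}\}\ge\tfrac38,\qquad|y_j|\le\tfrac18\quad(j\ne k,k+1).\tag{5}$$

On $U_k$ define
$$t(y)=k+\min\{1,(4y_{k+1}-\tfrac12)_+\}\in[k,k+1].$$
By (5), only consecutive sets $U_k$ and $U_{k+1}$ meet, and on their intersection both formulas give $k+1$. So $t$ is well defined on $\{d\le\frac18\}$. Set
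$$h^0(y)=\begin{cases}\gamma(t+3-80d),&d\le\frac1{16},\\ (2-16d)\,\gamma(t-2)+(16d-1)\,e_0,&\frac1{16}\le d\le\frac18,\\ e_0,&d\ge\frac18.\end{cases}$$

The formulas agree on overlaps and take values in the simplex. With respect to $\ell_\infty$, the function $d$ is $1$-Lipschitz and $t$ is $4$-Lipschitz on each $U_k$. The path $\gamma$ is $\sqrt2$-Lipschitz. Thus
$$\|h^0(y)-h^0(y')\|\le120\|y-y'\|_\infty$$
on each of finitely many closed sets covering the space, and hence globally.

Suppose $y_{m-1},y_m\le\frac14$. We claim that $\|h^0(y)-y\|_\infty\ge\frac1{80}$. This is immediate when $d\ge\frac1{80}$ and $h^0(y)$ lies on the path. Two cases remain. In each, $y\in U_k$ for some $k$, and $k\le m-2$ by (5).

- If $d<\frac1{80}$, then $h^0(y)$ is supported on indices at least $k+2$.
- If $\frac1{16}\le d\le\frac18$ and $k\ge1$, then $h^0(y)$ is supported on indices at most $k-1$. (For $k=0$ the value is $e_0$, which lies on the path.)

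In both cases $h^0_k(y)=h^0_{k+1}(y)=0$, so the claim follows from (5).

If $y_j=0$ for all $j>k$, then (5) gives $t(y)\le k+1$ whenever $t(y)$ is defined. Hence $h^0(y)$ is supported on indices at most $k+4$.

**Smoothing.** Let $\delta=10^{-6}$, and let $S$ be coordinatewise soft thresholding at $2\delta$. Let $X$ have independent coordinates with density $\pi(x)\propto\exp(-1/(1-x^2))$ on $(-1,1)$. Put $g=h^0\circ S$ and $h(y)=\mathbb E\,g(y+\delta X)$.

The map $h$ is smooth and $\|h-h^0\|\le360\delta$, which proves (b). If $|y_j|\le\delta$, then $S(y+\delta X)_j=0$, which proves (c).

For (a), $g$ is $120$-Lipschitz, so $\|Dh\|\le120$. For unit vectors $e$ and $e'$, differentiating the kernel gives
$$D^2h(y)[e,e']=-\delta^{-1}\,\mathbb E\Big[Dg(y+\delta X)e\ \sum_je'_j\frac{\pi'(X_j)}{\pi(X_j)}\Big].$$
The summands are independent and centered. The sum therefore has second moment $\int(\pi')^2/\pi<\infty$, whatever the dimension. The Cauchy–Schwarz inequality proves (a). ∎

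### Proof of Lemma 4

**Definition.** We will choose a universal integer $M$, universal numbers $\mu_1,\dots,\mu_M$, and then a small $\varepsilon$ depending on $m$.

The variables are $a_{ji},u_{ji}\in\mathbb R^{\{0,\dots,m\}}$ for $0\le j\le m$ and $1\le i\le M$. The $l$-th coordinate of either vector has level $\max\{j,l\}$. Write $a_j=(a_{ji})_i$ and $u_j=(u_{ji})_i$.

Let $\nu(u_j)=\sum_xx^2\chi(|x|/\varepsilon)$, where $x$ runs over the coordinates of $u_j$. This is a squared norm that ignores tiny coordinates. For small $\varepsilon$,
$$\nu(u_j)\le\|u_j\|^2\le\nu(u_j)+1,\qquad\|\nabla^2\nu\|\le C,\qquad\|\nabla\nu(u_j)-2u_j\|\le C\varepsilon\sqrt{M(m+1)}.\tag{6}$$

With $h$ from Lemma 3, define
$$o_j=\chi(\nu(u_j)),\qquad S_j(o)=\chi\big(200(h_j(o)-o_j)\big),$$
$$H_j=\bar\chi\big(\tfrac12\nu(u_j)\big)\,M^{-1/2}\sum_i\big\langle h(\sqrt M\,a_{ji}),u_{ji}\big\rangle,$$
and
$$Q=\sum_{j,i}\Big(\langle a_{ji},u_{ji}\rangle+\frac{\mu_i}2\|u_{ji}\|^2\Big),\qquad b=-\sum_jS_j(o)H_j.$$

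The substitution $y^\pm_{ji}=(a_{ji}+\frac{\mu_i}2u_{ji}\pm u_{ji})/\sqrt2$ turns $Q$ into $\frac12(\|y^+\|^2-\|y^-\|^2)$. It preserves levels, and it and its inverse have universally bounded norm. So it suffices to prove (a)–(c) in the variables $(a,u)$.

**Choice of constants and proof of (a).** On the support of $H_j$ we have $\|u_j\|\le\sqrt5$. Hence $|H_j|\le\sqrt5$ for every $M$.

Since $h(o)$ lies in the simplex, at most $200$ indices have $h_j(o)\ge\frac1{200}$. Since $o\ge0$, every other $S_j$ vanishes in a neighborhood of $o$. Consequently
$$\Delta_j:=2\chi'(\nu(u_j))\sum_{j'}H_{j'}\frac{\partial S_{j'}}{\partial o_j}(o)$$
satisfies $|\Delta_j|\le\Lambda$, where $\Lambda\ge1$ does not depend on $M$, $m$ or $\varepsilon$. Fix $M=\lceil(800\Lambda)^2\rceil$, and let $\mu_1,\dots,\mu_M$ be the midpoints of $M$ equal subintervals of $[-\Lambda,\Lambda]$.

Each $o_j$ has bounded first and second derivatives, by (6). The map $u\mapsto o$ acts on disjoint blocks, so its first and second derivatives are bounded as well. Near any point, $b$ is thus a sum of at most $200$ products of functions that are universally bounded together with two derivatives. This proves (a).

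**Proof of (b).** Suppose the coordinates of level at least $m-1$ have norm at most $1/(4\sqrt M)$. Then $o_{m-1}=o_m=0$, and Lemma 3(b) applies to $o$ and to every $\sqrt M\,a_{ji}$. Choose $j$ with $|h_j(o)-o_j|\ge\frac1{100}$.

If $h_j(o)<o_j$, then $S_j=0$ and $o_j>0$. Therefore $\nabla_{a_j}(Q+b)=u_j$ has norm at least $1$.

If $h_j(o)>o_j$, then $S_j=1$ and $o_j<1$. Therefore $\nu(u_j)<2$ and $\|u_j\|\le2$, and the cutoff in $H_j$ equals $1$ near the point. For every $i$,
$$\nabla_{u_{ji}}(Q+b)=\big[a_{ji}-M^{-1/2}h(\sqrt M\,a_{ji})\big]+\mu_iu_{ji}-\tfrac12\Delta_j\nabla_{u_{ji}}\nu(u_j).$$
Choose $i$ with $|\mu_i-\Delta_j|\le\Lambda/M$. By Lemma 3(b) and (6), this gradient has norm at least
$$\frac1{100\sqrt M}-\frac{2\Lambda}M-C\Lambda\varepsilon\sqrt{M(m+1)}\ \ge\ \frac1{200\sqrt M}$$
once $\varepsilon$ is small enough. This proves (b).

**Proof of (c).** Require also $\varepsilon\le10^{-6}/\sqrt M$. Consider the set where all coordinates of level greater than $k$ have absolute value below $\varepsilon$.

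On this set each $\nu(u_j)$ depends only on levels at most $k$, and $o_j=0$ for $j>k$. By Lemma 3(c), $S_j=0$ for $j>k+4$. For $j\le k+4$, the vector $h(\sqrt M\,a_{ji})$ depends only on the coordinates $l\le k$ of $a_{ji}$ and is supported on $l\le k+4$. So $b$ depends only on levels at most $k+4$. ∎

## D LOWER BOUND FOR ALL ALGORITHMS

### Proof of Theorem 2

The variables come in blocks, each a copy of $\mathbb R^d$ owned by one player. Each block carries a *hidden* unit vector, and the family is indexed by these vectors. The dimension $d$ is chosen last.

**Step 1: A strongly monotone core.** Let $0<\lambda\le L/8$ and $n\ge2$; both are chosen later. Put $\beta=L/(16\sqrt N)$ and define $q\in(0,1)$ by $q^{-1}-q=2\lambda/\beta$. Then
$$q^{-1}\le1+32\sqrt N\lambda/L.\tag{7}$$
Let $a_j=a_0q^j$, with $a_0>0$ chosen so that $N\sum_{j=1}^na_j^2=1$.

The core variable $\xi$ has blocks $\xi_{ij}$ for $1\le i\le N$ and $1\le j\le n$. Block $\xi_{ij}$ has sign $(-1)^j$ in $\Sigma$ and hidden vector $u_{ij}$. Put
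$$t_{ij}=\langle u_{ij},\xi_{ij}\rangle,\qquad\xi^*_{ij}=a_ju_{ij},\qquad\bar\xi=\xi-\xi^*.$$
Then $\|\xi^*\|=1$.

For small $\delta_0>0$, define the flattened product
$$B(x,x')=xx'\,\chi\Big(2+\delta_0\log\frac{2\|(x,x')\|}{a_n}\Big),\qquad B(0,0)=0.$$
It vanishes near the origin and equals $xx'$ when $\|(x,x')\|\ge a_n/2$. The cutoff has gradient $O(\delta_0/\|(x,x')\|)$ and Hessian $O(\delta_0/\|(x,x')\|^2)$. Hence $\nabla^2B$ is within $C\delta_0$ of the value of the cutoff times $\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

For $t\in\mathbb R^n$, with the conventions $t_0=a_0$ and $t_{n+1}=qt_n/2$, put
$$\psi(t)=\sum_{j=0}^n(-1)^jB(t_j,t_{j+1}),\qquad g_i(\xi)=2\lambda Q(\xi)+N\beta\,\psi(t_{i1},\dots,t_{in}).$$
The Jacobian of $t\mapsto((-1)^j\partial_j\psi)_j$ is the sum of three matrices:

- a skew-symmetric tridiagonal matrix with entries in $[-1,1]$;
- a matrix whose only possibly nonzero entry is in position $(n,n)$ and lies in $[0,1]$;
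- a tridiagonal error of norm $O(\delta_0)$.

Choose $\delta_0$ so that the error has norm at most $\min\{1,\lambda/\beta\}$. Then $G=\frac1N\sum_i\Sigma\nabla g_i$ is $\lambda$-strongly monotone. The chains use disjoint blocks, so the operators $\Sigma\nabla g_i$ are Lipschitz in mean with constant $2\lambda+4\sqrt N\beta\le L/2$.

Near $\xi^*$ every $B$ is an exact product. With $a_{n+1}=qa_n$, block $(i,j)$ of $G(\xi^*)$ is therefore
$$\big(2\lambda a_j+\beta(a_{j+1}-a_{j-1})\big)u_{ij}=0.$$

**Step 2: A proxy for the distance.** Define $\rho\ge0$ by
$$\rho(\xi)^2=\sum_{i,j}\Big[\|\xi_{ij}\|^2+a_j^2-2a_jt_{ij}\,\chi\big(8|t_{ij}|/a_j\big)\Big].$$
A bracket differs from $\|\bar\xi_{ij}\|^2$ only if $|t_{ij}|\le a_j/4$. In that case the difference is at most $a_j^2/2\le\frac89\|\bar\xi_{ij}\|^2$.

The Hessian of $\rho^2$ is block diagonal and universally bounded, and its gradient vanishes at $\xi^*$. Therefore, for $\xi\ne\xi^*$,
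$$\tfrac13\|\bar\xi\|\le\rho\le2\|\bar\xi\|,\qquad\|\nabla\rho\|\le C,\qquad\|\nabla^2\rho\|\le C/\rho.\tag{8}$$

**Step 3: Adding the decoy.** Take $b$ from Lemma 4, with $m$ chosen later, and introduce two more variables.

- The variable $v$ has one block for each coordinate of the decoy space, owned by the same player and carrying the same level. The inner products with the hidden vectors form the vector $y=E^\top v$.
- The variable $\zeta$ has one block for each scalar coordinate of $\xi$, owned by the *opposite* player. The inner products with the hidden vectors form the vector $\omega=U^\top\zeta$, which has the same shape as $\xi$.

Both $E$ and $U$ have orthonormal columns. Let $z=(\xi,\zeta,v)$ and $z^*=(\xi^*,0,0)$. For $\theta\in(0,1]$ put
$$r=\theta\rho(\xi),\qquad\sigma=\frac{\delta^{-2}\|\omega\|^2+2c_0^{-2}\|y_{\ge m-1}\|^2}{r^2},$$
$$R_1=r^2\,b(y/r)\,\bar\chi\Big(\frac{\|v\|^2}{A^2r^2}\Big),\qquad R_2=-\theta\langle\bar\xi,\omega\rangle\,\bar\chi(\sigma),$$
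with $R_1=R_2=0$ when $r=0$. Let $R=R_1+R_2$ and
$$P=\theta Q(\zeta)+Q(v)+\theta\langle\bar\xi,\omega\rangle+R.$$

We choose the universal constants $A\ge1$ and $\delta\le1$ so that
$$r>0\ \text{ and }\ \sigma\le2\quad\Longrightarrow\quad\|\nabla_vP\|\ge c_0r/2.\tag{9}$$
To see that this is possible, note that $\sigma\le2$ gives $\|y_{\ge m-1}\|\le c_0r$ and $\|\omega\|\le\sqrt2\,\delta r$.

If $\|v\|\le Ar$, then $E^\top\nabla_v(Q(v)+R_1)=r\nabla(Q+b)(y/r)$. This has norm at least $c_0r$ by Lemma 4(b). If $\|v\|>Ar$, then $\|\nabla_v(Q(v)+R_1)\|\ge(A-C)r$, with $C$ independent of $A$. Fix $A\ge C+c_0$.

Finally, $\theta\|\bar\xi\|\le3r$ gives $\|\nabla_vR_2\|\le C\delta r$, with $C$ independent of $\delta$. A small $\delta$ yields (9).

**Step 4: Size of the perturbation.** Each of $R_1$ and $R_2$ has the form $r^2\Gamma(X/r)$, where $X=v$ for $R_1$ and $X=(\theta\bar\xi,\omega,y_{\ge m-1})$ for $R_2$. On the support of that term we have $\|X\|\le Cr$, and $\Gamma$ and its first two derivatives at $X/r$ are universally bounded.

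As a function of $(r,X)$, each term thus has gradient $O(r)$ and Hessian $O(1)$. By (8), $\|\nabla r\|\le C\theta$ and $\|\nabla^2r\|\le C\theta^2/r$. For $r>0$ the chain rule gives
$$\|\nabla_\xi R\|\le C\theta r,\qquad\|\nabla R\|\le Cr,\qquad\|\nabla^2R\|\le C.\tag{10}$$

Also $|R|\le Cr^2$. So $R$ is continuously differentiable everywhere, with zero gradient on the affine subspace $\{\xi=\xi^*\}$. A segment either lies in this subspace or meets it at most once. Hence $\nabla R$ is $C$-Lipschitz, and $\nabla P$ is $C_1$-Lipschitz for a universal $C_1\ge1$.

In $\langle\Sigma\nabla R,z-z^*\rangle$, the derivatives of each term with respect to $\zeta$ and $v$ are paired only with entries of its own $X$. These have norm $O(r)$. Together with (8) and (10), this gives a universal $C_2$ such that
$$|\langle\Sigma\nabla R,z-z^*\rangle|\le C_2\theta^2\|\bar\xi\|^2,\qquad\|\nabla_\xi R\|\le C_2\theta^2\|\bar\xi\|.\tag{11}$$
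None of these constants depends on $\lambda,\theta,N,n,m$ or $d$.

**Step 5: The assumptions.** Suppose $\ell>0$. Put $\ell_0=\ell/(2C_1)$ and $\lambda=C_2\ell_0\theta^2$, and suppose $\theta$ is small enough that $\lambda\le L/8$. Define the game by
$$f_i(z)=g_i(\xi)+\ell_0P(z).$$
The operator of $\ell_0P$ is $\ell/2$-Lipschitz and $G$ is monotone. So Assumptions 1 and 3 hold. Also $F(z^*)=0$.

The bilinear term couples coordinates of opposite players, so it contributes nothing to $\langle F(z),z-z^*\rangle$. By (11),
$$\langle F(z),z-z^*\rangle\ge\lambda\|\bar\xi\|^2+\ell_0\big(\theta\|\zeta\|^2+\|v\|^2-C_2\theta^2\|\bar\xi\|^2\big)\ge0.$$

Let $W=F/\ell_0$. We claim that $\|W\|\ge c\theta\|\bar\xi\|$. This is trivial if $r=0$, and it follows from (9) if $\sigma\le2$. If $\sigma>2$, then $R_2$ vanishes near $z$. Writing $\Sigma$ for the sign matrix of $\xi$, we then have
$$W_\xi=G(\xi)/\ell_0+\theta\Sigma\omega+\Sigma\nabla_\xi R,\qquad U^\top W_\zeta=\theta\omega-\theta\Sigma\bar\xi.$$
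By strong monotonicity and (11),
$$\langle W_\xi-\Sigma U^\top W_\zeta,\ \bar\xi\rangle\ge(\lambda/\ell_0+\theta-C_2\theta^2)\|\bar\xi\|^2=\theta\|\bar\xi\|^2.$$
This proves the claim.

In all cases, (10) gives $\theta\|\zeta\|\le\|W_\zeta\|+C\theta\|\bar\xi\|$ and $\|v\|\le\|W_v\|+C\theta\|\bar\xi\|$. Hence, for a universal $c_1$,
$$\|F(z)\|\ge c_1\ell_0\theta\,\|z-z^*\|.$$

Let $\mathcal Z$ be the product of the two players' balls of radius $2$ around the origin. Since $\|z^*\|=1$, it meets the geometric condition of Lemma 1. We now fix the instance, using a large universal constant $C_3$.

- If $\ell\bar C\ge C_3$, take $\theta=11/(c_1\ell_0\bar C)$. For large $C_3$ we have $\theta\le1$ and $\lambda\le L/8$. Moreover $\lambda=C/(\ell\bar C^2)$.
- If $\ell\bar C<C_3$, use the core alone, with $\lambda=11/\bar C\le L/8$. It is strongly monotone, so Assumption 3 holds.

In both cases Lemma 1 completes the proof of (i), and $\lambda/L\le C/K$. By (7),
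$$\log(1/q)\le C\log(1+\sqrt N/K).\tag{12}$$

**Step 6: What the oracle reveals.** Put
$$k=\Big\lfloor\frac{\log(1/(128\epsilon))}{2\log(1/q)}\Big\rfloor,\qquad T=N(k+1),\qquad n=2T,\qquad m=4T+2.$$
This is not circular, because $q$ does not depend on $n$ or $m$. Draw all hidden vectors independently and uniformly from the unit sphere.

After $t\le T$ calls, declare the following vectors *revealed*:

- $u_{ij}$, if component $i$ has been called at least $j$ times;
- the hidden vectors of the blocks of $v$ of level at most $4t$.

The vectors $u_{in}$, those of $\zeta$, and those of level at least $m-1$ are never revealed.

Call a point *uninformed* if its inner products with the currently unrevealed vectors form a vector of norm less than $\varepsilon'$. Here $\varepsilon'\le a_n/8$ is a small positive number that does not depend on $d$. The uninformed points form an open set.

Suppose that call $t$ is made to component $i$, which has been called $k_i$ times before. For small $\varepsilon'$, the following hold on the set of points that are uninformed just before this call.

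1. The terms $B(t_{ij},t_{i,j+1})$ with $j>k_i$ vanish. So $g_i$ involves only $u_{ij}$ with $j\le k_i+1$.
2. The function $\rho$ involves no unrevealed vector. Its $(1,n)$ bracket is at least $a_n^2$ and the others are nonnegative, so $r\ge\theta a_n$.
3. Hence $\sigma<1$, and $R_2$ cancels the bilinear term exactly.
4. Also $\|y_{>4(t-1)}\|/r<\varepsilon_m$. By Lemma 4(c), $b(y/r)=b(y_{\le4t}/r)$.

When the core is used alone, only the first item is needed.

Thus, near an uninformed point, $f_i$ agrees with the function obtained by replacing with zero every hidden vector that is still unrevealed after call $t$. Define a *simulated* oracle that always answers with the operator of this modified function. Run the algorithm against it for at most $T$ calls.

Each simulated answer depends only on revealed vectors, and the choice of the vectors to reveal next depends only on the past. So, given the algorithm's randomness and the revealed vectors, the unrevealed vectors remain independent and uniform.

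For any call or output $z\in\mathcal Z$, the expected sum of squared inner products with unrevealed vectors is therefore at most $\|z\|^2/d\le8/d$. Choose $d\ge32(T+1)/\varepsilon'^2$. By Markov's inequality and a union bound, with probability at least $\frac34$ all simulated calls, and the output if there is one, are uninformed. On this event, by induction on $t$, the real and simulated runs coincide through call $T$.

**Step 7: Conclusion.** Suppose the algorithm has cost at most $T/8$ on every member. With probability at least $\frac34$, it makes fewer than $T/2$ calls. So with probability at least $\frac12$, it makes fewer than $T/2$ calls and its output $\hat z$ is uninformed.

In that event at least $N/2$ components were called at most $k$ times. For these components, $|t_{ij}|\le a_j/2$ at $\hat z$ for all $j>k$. Since $n\ge2k$,
$$\|\hat z-z^*\|^2\ge\frac N8\sum_{j=k+1}^na_j^2=\frac{q^{2k}}8\cdot\frac{1-q^{2(n-k)}}{1-q^{2n}}\ge\frac{q^{2k}}{16}\ge8\epsilon.$$
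The expected squared error, averaged over the family, is then at least $4\epsilon$. As $\operatorname{dist}(z_0)=1$, this contradicts $\epsilon$-accuracy.

Hence the cost exceeds $N(k+1)/8$ on some member. For $\epsilon\le2^{-8}$ we have $\log\frac1{128\epsilon}\ge\frac18\log\frac1\epsilon$. With (12), this gives $N(k+1)/8\ge c\,\mathcal T$. ∎

## E ANALYSIS OF THE SECOND ANCHOR

### Proof of Theorem 3

Put $\eta=\tau/s=1/(4\max\{\ell,1/\bar C\})$ and $\nu=s/32$. Then $p,s\le\frac14$ and $\alpha\ge\frac12$. We drop the index $k$ from the iterates and write $x=z_{k+1/2}$. Since $\tau^2L^2\le p/2$,
$$D_k\ge\tfrac12\|z-x\|^2+\tfrac p2\|w-x\|^2+s\|y-x\|^2.\tag{13}$$

**Distance to the solution set.** Let
$$\Phi_k=\min_{z^*\in\mathcal Z^*}\Big\{(1-p)\|z_k-z^*\|^2+\|w_k-z^*\|^2+32\|y_k-z^*\|^2\Big\}.$$
For any $u$ determined by the history, the updates of $w$ and $y$ give
$$\mathbb E_k\big[(1-p)\|z_{k+1}-u\|^2+\|w_{k+1}-u\|^2\big]=\mathbb E_k\|z_{k+1}-u\|^2+(1-p)\|w-u\|^2,\tag{14}$$
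$$32\|y_{k+1}-u\|^2\le(32-s)\|y-u\|^2+s\|z-u\|^2.$$
Take $u$ to be a minimizer in $\Phi_k$, and apply Lemma 2 and Assumption 2. This yields
$$\mathbb E_k\Phi_{k+1}\le\Phi_k-D_k.\tag{15}$$

**Tracking the resolvent.** Let $J(y)$ solve the VI on $\mathcal Z$ with operator $F+(\,\cdot-y)/\eta$. This operator is $\frac3{4\eta}$-strongly monotone. Hence $J$ is well defined, is $2$-Lipschitz, and fixes $\mathcal Z^*$.

From now on let $u=J(y_k)$. We have $(y-u)/\eta\in F(u)+N_{\mathcal Z}(u)$, so nonexpansiveness of the projection gives $\|\mathcal G_{1/L}(u)\|\le\|y-u\|/\eta$. Assumption 4 and $\eta\le\bar C$ give $\operatorname{dist}(y)\le(2\bar C/\eta)\|y-u\|$. Therefore
$$s\|y-u\|^2\ge\frac{\tau\eta}{4\bar C^2}\operatorname{dist}^2(y)\ge\frac{\operatorname{dist}^2(y)}{256\sqrt NK}.\tag{16}$$

By Assumption 3 and the definition of $u$,
$$2\tau\langle F(x),x-u\rangle\ge2s\langle y-u,x-u\rangle-\tfrac s2\|x-u\|^2=s\|y-u\|^2-s\|y-x\|^2+\tfrac s2\|x-u\|^2.$$
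Lemma 2 and (13) now give
$$\mathbb E_k\|z_{k+1}-u\|^2\le\alpha\|z-u\|^2+p\|w-u\|^2-\tfrac s2\|x-u\|^2.\tag{17}$$

Define
$$\Psi(z,w;u)=\begin{cases}\|z-u\|^2,&p\le s,\\(1-p)\|z-u\|^2+\|w-u\|^2,&p>s,\end{cases}\qquad\Psi_k=\Psi(z_k,w_k;J(y_k)).$$
In both cases,
$$\mathbb E_k\Psi(z_{k+1},w_{k+1};u)\le\Psi_k+8D_k-\tfrac s2\|x-u\|^2,\qquad s\Psi_k\le4s\|x-u\|^2+4D_k.\tag{18}$$
For $p>s$, the first inequality follows from (14) and (17). For $p\le s$, it follows from (17), using $p\|w-u\|^2\le2p\|z-u\|^2+8D_k$ and $\alpha+2p\le1$. The second follows from (13) and $\|a-u\|^2\le2\|a-x\|^2+2\|x-u\|^2$, applied with $a=z$ and $a=w$.

It remains to account for the movement of $u$. We have $\|J(y_{k+1})-u\|\le2\nu\|z-y\|$ and $s\|z-y\|^2\le2D_k$. By Young's inequality,
$$\Psi_{k+1}\le(1+\nu)\Psi(z_{k+1},w_{k+1};u)+16\nu\|z-y\|^2\le(1+\nu)\Psi(z_{k+1},w_{k+1};u)+D_k.$$
The first part of (18) then gives
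$$\mathbb E_k\Psi_{k+1}\le(1+\nu)\Psi_k+10D_k-\tfrac s2\|x-u\|^2.$$
The second part gives $2\nu\Psi_k\le\frac s4\|x-u\|^2+\frac14D_k$. By (13), we also have $\frac s4\|x-u\|^2\ge\frac s8\|y-u\|^2-\frac14D_k$. Hence
$$\mathbb E_k\Psi_{k+1}\le(1-\nu)\Psi_k+11D_k-\tfrac s8\|y-u\|^2.\tag{19}$$

**Combining the two.** Let $V_k=12\Phi_k+\Psi_k$. By (15), (16) and (19),
$$\mathbb E_kV_{k+1}\le V_k-\Big[D_k+\nu\Psi_k+\frac c{\sqrt NK}\operatorname{dist}^2(y_k)\Big].\tag{20}$$
Since $\|z_0-J(z_0)\|\le3\operatorname{dist}(z_0)$, we have $V_0\le C\operatorname{dist}^2(z_0)$. Summing (20) proves (3).

Next, (13) gives
$$\Phi_k\le C\big(\operatorname{dist}^2(y)+\|z-y\|^2+\|w-y\|^2\big)\le C\operatorname{dist}^2(y)+C\big(\tfrac1p+\tfrac1s\big)D_k.$$
Here $1/p=4N$ and $1/s\le4\sqrt NK$. So $V_k$ is at most $C(N+\sqrt NK)$ times the bracket in (20). Since $\operatorname{dist}^2(z_k)\le V_k$, this proves (2). ∎

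### Proof of Corollary 2

The lower bound is Theorem 2. For the upper bound, initialization costs $N$ calls, and each iteration costs $2+pN\le3$ calls in expectation.

If $K\ge\sqrt N$, then (2) gives cost $O(N+\sqrt NK\log\frac1\epsilon)$. This is $O(\mathcal T)$, because $\log(1+\sqrt N/K)\le\sqrt N/K$.

If $K<\sqrt N$, run $T=\lceil2CN\rceil$ iterations, with $C$ from (3), and restart from $y_k$ for a uniformly random $k<T$. Each round costs $O(N)$ and multiplies the expected squared distance by at most
$$\frac K{2\sqrt N}\le\Big(1+\frac{\sqrt N}K\Big)^{-1}.$$
Therefore $\lceil\log(1/\epsilon)/\log(1+\sqrt N/K)\rceil$ rounds suffice, and the total cost is $O(\mathcal T)$. ∎
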